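# Choosing the splitting in the two-parameter generalized HSS method: a comparison theorem, convex formulations and NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-parameter generalized Hermitian and skew-Hermitian splitting (TGHSS) method needs two shifts and a decomposition $H=G+K$ of the Hermitian part into positive semidefinite matrices. Aghazadeh, Khojasteh Salkuyeh and Bastani left open how this decomposition should be chosen. We study the question under three criteria.

The first is the norm $N$ of the inverse of the preconditioned matrix. Whenever the standard convergence bound is at most one, an explicitly scaled HSS method achieves $N+7/2$ or less. For diagonal or block diagonal $K$, linear matrix inequalities yield one scaling that is within $4$ of all these TGHSS methods at once. The second criterion is the convergence bound, in weighted norms. Below one, its minimization over all diagonal or block diagonal shift matrices and weights reduces exactly to linear matrix inequalities. The third is the spectral radius. Over diagonal $K$ and all positive shifts, it is NP-hard to distinguish an optimal value at most a constant $r_0<1$ from one at least $1-2^{-n}$, where $n$ is the order of the system.

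**Keywords:** TGHSS; optimal splitting; comparison theorem; linear matrix inequality; NP-hardness.

**2010 AMS Subject Classification:** 65F10; 65F08; 90C22; 68Q17

## 1. Introduction

We are concerned with the linear system

$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n},\tag{1}$$

where $H$ is Hermitian positive definite and $S$ is skew-Hermitian. The HSS method of Bai, Golub and Ng [3] alternates between solves with $\alpha I+H$ and $\alpha I+S$. Bai, Golub and Pan [4] replaced the identity by a positive definite matrix, which gives the preconditioned HSS (PHSS) method. Yin and Dou [18] allowed a different matrix in each half-step.

Benzi [5] wrote $H=G+K$ and moved $K$ to the second half-step, obtaining the generalized HSS (GHSS) method. Aghazadeh, Khojasteh Salkuyeh and Bastani [1] added a second shift, so that their TGHSS method solves with $\alpha I+G$ and $\beta I+K+S$. They recall Benzi's observation that the spectral radii of HSS and GHSS admit no general comparison. They also state that they have no result on the optimal choice of $G$ and $K$.

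Scalar parameters have been studied extensively. Bai, Golub and Li [2] and Huang [14] considered the HSS shift. Ryu, Taylor, Bergeling and Giselsson [16] selected scalar parameters of splitting methods by semidefinite programming. Briceño-Arias and Roldán [11] optimized the transfer of scalar quadratic terms between the two parts of a Peaceman–Rachford splitting. For matrix parameters, the closest work known to us is that of Giselsson and Boyd [13]. They select a metric by minimizing the condition number of one of the two terms, a classical problem in linear matrix inequalities (LMIs) [10]. That criterion ignores the other term and keeps the splitting fixed.

Here we take both terms into account and let the splitting vary. Let $\theta$ be the product of the norms of the two half-step factors, which is the convergence bound used in [1]. Let $N$ be the norm of the inverse of the split-preconditioned matrix. We prove the following.

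1. **A general comparison theorem holds for $N$.** For every system, every splitting and all $\alpha,\beta>0$, the PHSS method with the matrix $\gamma I+K$, for a suitable $\gamma$ between $\alpha$ and $\beta$, satisfies
$$N_{\rm PHSS}\le\tfrac12(1+\theta)\,N_{\rm TGHSS}+\tfrac72.$$
GHSS and all the convergence conditions of [1, Theorem 2.2] have $\theta\le1$. In that range, splitting and a second parameter together gain at most an additive constant over scaling. A nearly optimal diagonal or block diagonal scaling is obtained from LMIs (Theorems 2.3 and 2.4, Corollary 2.5).

2. **Minimizing the bound has an exact convex formulation.** This holds for target values below one, when the two shift matrices and two norm weights range freely over the diagonal or block diagonal matrices (Theorem 2.6).

3. **Minimizing the spectral radius is NP-hard**, even approximately, when $K$ is diagonal and all positive shifts are allowed (Theorem 2.8).

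The first two results apply to any nonsingular sum of two matrices with positive semidefinite Hermitian parts. They therefore also cover alternating direction methods without commutativity. The methods they produce may lie outside the original TGHSS family.

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\rho$ for the spectral radius, and $\operatorname{Re}Z=(Z+Z^*)/2$. The symbols $\preceq$ and $\prec$ denote the Loewner order. Stacked blocks are written $[X;Y]$, and $J=\left[\begin{smallmatrix}0&I\\ I&0\end{smallmatrix}\right]$.

Section 2 contains the definitions and proofs. Section 3 applies the comparison theorem to the two model problems of [1], and Section 4 concludes.

## 2. Choice of the splitting

### 2.1 *A brief description of the methods and the criteria*

Let $A=A_1+A_2$ be nonsingular, with $\operatorname{Re}A_1\succeq0$ and $\operatorname{Re}A_2\succeq0$. For (1), take $A_1=H$ and $A_2=S$. All the HSS variants above have the form

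$$\begin{cases}(P+A_1)x_{k+\frac12}=(P-A_2)x_k+b,\\ (Q+A_2)x_{k+1}=(Q-A_1)x_{k+\frac12}+b,\end{cases}\tag{2}$$

with $P+A_1$ and $Q+A_2$ nonsingular. The iteration matrix is similar to $T=T_1T_2$, where

$$T_1=(Q-A_1)(P+A_1)^{-1},\qquad T_2=(P-A_2)(Q+A_2)^{-1}.$$

Direct multiplication gives

$$I-T=(P+Q)(P+A_1)^{-1}A\,(Q+A_2)^{-1}.\tag{3}$$

We call the method *admissible* if

$$P=\alpha D-K,\quad Q=\beta D+K,\qquad \alpha,\beta>0,\quad D\succ0,\quad 0\preceq K\preceq\operatorname{Re}A_1.$$

TGHSS is the case $D=I$, and a general $D$ gives TGHSS for the scaled matrix $D^{-1/2}AD^{-1/2}$. Put $\hat T_i=D^{-1/2}T_iD^{1/2}$, $\hat T=\hat T_1\hat T_2$, and

$$\theta=\|\hat T_1\|\,\|\hat T_2\|,\qquad N=\|(I-\hat T)^{-1}\|.$$

By (3), $I-\hat T$ is the split-preconditioned matrix. If $\theta\le1$, its singular values lie in $[1/N,2]$. If $\alpha=\beta$, each $\hat T_i$ is the Cayley transform of a matrix with positive semidefinite Hermitian part, and hence a contraction.

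The PHSS method is the case $P=Q=D$. We denote its value of $N$ by $N(D)$.

To keep the shifted systems inexpensive, the parameters are restricted to a class

$$\mathcal D=\{\operatorname{diag}(I_{m_1}\otimes Z_1,\dots,I_{m_l}\otimes Z_l):Z_j\in\mathbb C^{n_j\times n_j}\},$$

in some fixed orthonormal basis. This includes the scalar, diagonal, block diagonal and circulant matrices. If the data and the basis are real, all the proofs also apply with real $Z_j$.

### 2.2 *The TGHSS preconditioner*

The idea is to express $N$ through a matrix that does not depend on the method. Let

$$\Gamma_1=[I;A_1],\qquad\Gamma_2=[I;-A_2],\qquad \Pi=\Gamma_2A^{-1}[A_1,\,-I].$$

Then $\Pi$ is the projection onto the range of $\Gamma_2$ along the range of $\Gamma_1$. Different methods correspond to different norms of $\Pi$.

**Lemma 2.1** *Let $I-XY$ be nonsingular, and put*

$$N=\|(I-XY)^{-1}\|,\qquad \pi=\big\|[Y;I](I-XY)^{-1}[-X,\,I]\big\|.$$

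*Then $\pi\le N\sqrt{(1+\|X\|^2)(1+\|Y\|^2)}$. If $X$ and $Y$ are contractions, then also $\pi\ge2N-2$.*

*Proof.* The first bound is submultiplicativity. For the second, multiply the matrix defining $\pi$ by $[X,\,I]$ on the left and by $[-Y;I]$ on the right. Both factors have norm at most $\sqrt2$. With $Z=XY$, the product is

$$(I+Z)(I-Z)^{-1}(I+Z)=4(I-Z)^{-1}-3I-Z.$$

Hence $2\pi\ge4N-4$. ∎

Take an admissible method with $D=I$, and numbers $c_1,c_2>0$ with $c_1^2+c_2^2=1$. Set

$$C=\begin{bmatrix}c_1P&c_1I\\ c_2Q&-c_2I\end{bmatrix},\qquad X=\frac{c_2}{c_1}T_1,\qquad Y=\frac{c_1}{c_2}T_2.$$

The nonsingular matrix $C$ maps the ranges of $\Gamma_1$ and $\Gamma_2$ onto those of $[I;X]$ and $[Y;I]$. Therefore

$$C\Pi C^{-1}=[Y;I](I-XY)^{-1}[-X,\,I].\tag{4}$$

For $W\succ0$, write $\|Z\|_W=\|W^{1/2}ZW^{-1/2}\|$. For $D\succ0$, define

$$\pi(D)=\|\Pi\|_{\operatorname{diag}(D,D^{-1})}=\|R_2(D)^{1/2}A^{-1}R_1(D)^{1/2}\|,\tag{5}$$

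where $R_1(D)=D+A_1D^{-1}A_1^*$ and $R_2(D)=D+A_2^*D^{-1}A_2$. Apply (4) to the pair $D^{-1/2}A_iD^{-1/2}$, with $P=Q=I$ and $c_1=c_2$. Then $C$ is unitary, and Lemma 2.1 gives

$$2N(D)-2\le\pi(D)\le2N(D).\tag{6}$$

The next lemma bounds a squared norm linearly in $\pi$. This is the reason the final loss is only additive.

**Lemma 2.2** *Let $A=G+B$ be nonsingular, with $\operatorname{Re}G\succeq0$ and $\operatorname{Re}B\succeq0$. For $s\in\mathbb R$, put $\gamma=\sqrt{1+s^2}$,*

$$R_1=I+(G-sI)(G-sI)^*,\qquad R_2=I+(B+sI)^*(B+sI),$$

*and $\pi=\|R_2^{1/2}A^{-1}R_1^{1/2}\|$. Then*

$$\|(\operatorname{Re}B)^{1/2}A^{-1}R_1^{1/2}\|^2\le(\gamma+|s|)\pi+\tfrac12(\gamma+s).$$

*Proof.* Write $\tilde G=G-sI$ and $\tilde B=B+sI$. The left side is the maximum of $\operatorname{Re}x^*Bx$ over

$$x=A^{-1}(f+\tilde Gg),\qquad\|f\|^2+\|g\|^2=1.$$

Every such $x$ satisfies $\|x\|^2+\|\tilde Bx\|^2\le\pi^2$. With $y=x-g$ we have $\tilde Gy+\tilde Bx=f$, and so $y^*\tilde Gy+x^*\tilde Bx=y^*f+g^*\tilde Bx$. Adding $s(\|y\|^2-\|x\|^2)$ and taking real parts gives

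$$\operatorname{Re}(y^*Gy+x^*Bx)=\operatorname{Re}\big(x^*(f-2sg)+g^*\tilde Bx\big)+\big(s\|g\|^2-\operatorname{Re}g^*f\big).$$

The map $(f,g)\mapsto(f-2sg,g)$ has norm $\gamma+|s|$, so the first term on the right is at most $(\gamma+|s|)\pi$. The second is a Hermitian form in $(f,g)$ with largest eigenvalue $(\gamma+s)/2$. Finally, $\operatorname{Re}y^*Gy\ge0$. ∎

**Theorem 2.3** *For every admissible method there is a number $\gamma$ between $\alpha$ and $\beta$ such that*

$$\pi(\gamma D+K)\le(1+\theta)N+5,\qquad N(\gamma D+K)\le\frac{1+\theta}{2}\,N+\frac72.\tag{7}$$

*Proof.* By (6), it suffices to prove the first inequality. We have $\pi(D')^2=\rho\big(R_2(D')A^{-1}R_1(D')A^{-*}\big)$, which is invariant under a common congruence of $A_1$, $A_2$ and $D'$. We may thus assume that $D=I$. Put $G=A_1-K$ and $B=A_2+K$.

Fix $c_1,c_2$ as in (4). Multiplying $A_1,A_2,K,\alpha,\beta$ by a common positive number does not change $T_1$ or $T_2$. So we may also assume that $c_1c_2(\alpha+\beta)=1$. Set

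$$s=c_2^2\beta-c_1^2\alpha,\qquad\gamma=(c_1^2\alpha^2+c_2^2\beta^2)^{1/2}.$$

Then $\gamma$ lies between $\alpha$ and $\beta$, and $\gamma^2=1+s^2$. Expanding the squares gives

$$\|C[x;y]\|^2=\|x\|^2+\|y-(K+sI)x\|^2.$$

Consequently $\pi:=\|C\Pi C^{-1}\|$ is the norm of $[I;-(B+sI)]A^{-1}[G-sI,\,-I]$. This is the number $\pi$ of Lemma 2.2, and we use $R_1,R_2$ as defined there.

Let $D'=\gamma I+K$, $R_i'=R_i(D')$ and $\pi'=\pi(D')$. We have

$$D'-A_1=\gamma I-G,\qquad D'+A_2=\gamma I+B,\qquad\gamma D'^{-1}\preceq I,$$

and

$$R_1'=(D'-A_1)D'^{-1}(D'-A_1)^*+2\operatorname{Re}A_1,\qquad R_2'\preceq(D'+A_2)^*D'^{-1}(D'+A_2).$$

Since $\gamma>|s|$, it follows that

$$\begin{aligned}\gamma R_1'&\preceq(\gamma I-G)(\gamma I-G)^*+2\gamma\operatorname{Re}A_1\preceq R_1+2\gamma\operatorname{Re}A_1,\\ \gamma R_2'&\preceq(\gamma I+B)^*(\gamma I+B)=R_2+2(\gamma-s)\operatorname{Re}B.\end{aligned}$$

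Insert the first inequality in (5). Then apply the second only to the term containing $R_1$. This gives

$$\gamma^2\pi'^2\le\pi^2+2(\gamma-s)\|(\operatorname{Re}B)^{1/2}A^{-1}R_1^{1/2}\|^2+2\gamma^2\|(\operatorname{Re}A_1)^{1/2}A^{-*}R_2'^{1/2}\|^2.$$

By Lemma 2.2, the middle term is at most $8\gamma^2\pi+1$. For the last term, apply that lemma with $s=0$ and with $D'^{-1/2}A_2^*D'^{-1/2}$ and $D'^{-1/2}A_1^*D'^{-1/2}$ in place of $G$ and $B$. The term is then at most $2\gamma^2(\pi'+\frac12)$. Dividing by $\gamma^2\ge1$, we obtain $\pi'^2\le\pi^2+8\pi+2\pi'+2$, that is,

$$(\pi'-1)^2\le(\pi+4)^2-13.\tag{8}$$

If $\theta>0$, choose $c_1/c_2$ so that $\|X\|=\|Y\|=\sqrt\theta$. Lemma 2.1 gives $\pi\le(1+\theta)N$, and (8) proves the claim. If $\theta=0$, both $\|X\|$ and $\|Y\|$ can be made arbitrarily small. The right side of (8) is then less than $(N+4)^2$, and the claim follows again. ∎

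*Remark 1* For GHSS we have $\gamma=\alpha$. The comparison method then solves the same second system, with matrix $\alpha I+K+S$. Its first system has the matrix $\alpha I+H+K$ instead of $\alpha I+H-K$.

It remains to optimize over $D$. We use the geometric mean

$$X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2},$$

extended to semidefinite matrices by continuity from above. It is symmetric, monotone and positively homogeneous. It satisfies $(X\#Y)^{-1}=X^{-1}\#Y^{-1}$ and $Z^*(X\#Y)Z\preceq(Z^*XZ)\#(Z^*YZ)$; see [8, Chapter 4].

**Theorem 2.4** *Let $t>0$ and $\tilde\Pi=J\Pi^*J$. There is a positive definite $D\in\mathcal D$ with $\pi(D)\le t$ if and only if the LMIs*

$$\Pi^*W\Pi\preceq t^2W,\qquad\tilde\Pi^*W\tilde\Pi\preceq t^2W,\qquad W=\operatorname{diag}(D_1,D_2)\succ0\tag{9}$$

*have a solution $D_1,D_2\in\mathcal D$. In that case one may take $D=D_1\#D_2^{-1}$.*

*Proof.* Put $W'=JW^{-1}J=\operatorname{diag}(D_2^{-1},D_1^{-1})$. Taking adjoints shows that $\|\tilde\Pi\|_W=\|\Pi\|_{W'}$. Thus (9) says that $\|\Pi\|_W\le t$ and $\|\Pi\|_{W'}\le t$. If $\pi(D)\le t$, both hold with $W=W'=\operatorname{diag}(D,D^{-1})$.

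Conversely, (9) implies

$$\Pi^*(W\#W')\Pi\preceq(\Pi^*W\Pi)\#(\Pi^*W'\Pi)\preceq t^2(W\#W').$$

Here $W\#W'=\operatorname{diag}(D,D^{-1})$, with $D=D_1\#D_2^{-1}\in\mathcal D$. ∎

Bisection on $[0,\pi(I)]$ finds a feasible $t$ within $1$ of the infimum after $\lceil\log_2\pi(I)\rceil$ feasibility tests. Let $D_*$ be the resulting matrix.

**Corollary 2.5** *Every admissible method with $D,K\in\mathcal D$ and $\theta\le1$ satisfies $N(D_*)\le N+4$.*

*Suppose that one of these methods has $\|\hat T^k\|\le\frac12$, and precondition $Ax=b$ by PHSS with the matrix $D_*$. Then conjugate gradients on the normal equations reduce the preconditioned residual by a factor $\tau\in(0,1)$ within $\lceil(2k+4)\ln(2/\tau)\rceil$ steps.*

*Proof.* By (7), $\pi(D_*)\le2N+6$, and (6) gives the first claim. The identity $(I-\hat T)^{-1}=(I-\hat T^k)^{-1}\sum_{j<k}\hat T^j$ gives $N\le2k$. The new preconditioned matrix therefore has condition number $\kappa\le4k+8$. After $j$ steps, the relative residual is at most $2((\kappa-1)/(\kappa+1))^j\le2e^{-2j/\kappa}$. ∎

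Each of these steps uses the two shifted solves and their adjoints. The hypothesis on $\hat T^k$ concerns the actual convergence on the given system, which may be much faster than $\theta$ predicts.

*Remark 2* The conditioning of the inner systems can be controlled as well. To impose $\|D^{-1/2}A_iD^{-1/2}\|\le c$ in Theorem 2.4, add to (9) the LMIs $A_i^*D_2A_i\preceq c^2D_1$ and $A_iD_2A_i^*\preceq c^2D_1$. The same proof applies, with $\left[\begin{smallmatrix}0&0\\ A_i&0\end{smallmatrix}\right]$ in place of $\Pi$.

### 2.3 *The convergence bound*

For nonsingular $V_1,V_2$, the iteration (2) satisfies

$$\rho(T)\le\|V_2T_1V_1^{-1}\|\,\|V_1T_2V_2^{-1}\|.\tag{10}$$

We minimize the right side over all $P,Q,V_1,V_2\in\mathcal D$, with no definiteness constraints. The competitors include the bound $\theta$ of every admissible method with $D,K\in\mathcal D$.

Let $\mathcal D_2$ be the set of $2\times2$ block matrices with blocks in $\mathcal D$. Separating two graphs by a Hermitian form is a standard device in robust control [15]. The point of the next theorem is that such forms can be converted into an iteration of the form (2) with no loss in the rate.

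**Theorem 2.6** *For $0<r<1$, the following are equivalent.*

(i) *The right side of (10) is less than $r$ for some $P,Q,V_1,V_2\in\mathcal D$.*

(ii) *There are Hermitian positive definite $M_1,M_2\in\mathcal D_2$ with*

$$\Gamma_1^*(rM_1-M_2)\Gamma_1\succ0,\qquad\Gamma_2^*(rM_2-M_1)\Gamma_2\succ0.\tag{11}$$

*Proof.* Assume (i). Rescale $V_1$ so that both norms in (10) are less than $\sqrt r$. With $C_1=V_1[P,\,I]$ and $C_2=V_2[Q,\,-I]$, this says that

$$\|C_2\Gamma_1x\|^2<r\|C_1\Gamma_1x\|^2,\qquad\|C_1\Gamma_2x\|^2<r\|C_2\Gamma_2x\|^2\qquad(x\ne0).\tag{12}$$

Then $M_i=C_i^*C_i+\epsilon I$ satisfies (11) for small $\epsilon>0$.

Assume (ii), and put $L=M_1-M_2$. By (11), $L$ is positive definite on the range of $\Gamma_1$ and negative definite on the range of $\Gamma_2$. The same holds for $L+tJ$ for all $t\ge0$, because

$$\Gamma_1^*J\Gamma_1=2\operatorname{Re}A_1\succeq0,\qquad\Gamma_2^*J\Gamma_2=-2\operatorname{Re}A_2\preceq0.$$

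Both ranges have dimension $n$, so $L+tJ$ is nonsingular for all $t\ge0$.

After a permutation, the elements of $\mathcal D_2$ are block diagonal, with repeated blocks of orders $2n_j$. The inertia of each block of $L+tJ$ is independent of $t$. Letting $t\to\infty$, we see that the $j$th block of $L$ has exactly $n_j$ positive and $n_j$ negative eigenvalues.

Now diagonalize $M_1$ and $M_2$ simultaneously by congruence, block by block. By the inertia count, we obtain $[C_1;C_2]\in\mathcal D_2$ and positive diagonal $E_1,E_2\in\mathcal D$ with

$$M_1=C_1^*(I+E_1)C_1+C_2^*E_2C_2,\qquad M_2=C_1^*E_1C_1+C_2^*(I+E_2)C_2.$$

Since $r<1$,

$$rM_1-M_2\preceq rC_1^*C_1-C_2^*C_2,\qquad rM_2-M_1\preceq rC_2^*C_2-C_1^*C_1.$$

Thus (12) holds. Its inequalities are strict, so after a small perturbation in $\mathcal D_2$ the right halves of $C_1$ and $C_2$ are nonsingular. We can then write $C_1=V_1[P,\,I]$ and $C_2=V_2[Q,\,-I]$. By (12), $P+A_1$ and $Q+A_2$ are nonsingular, and (i) follows. ∎

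For diagonal parameters, the optimal bound is an exact worst-case spectral radius. Let $m=n+4$, and let $A_1,A_2,P,Q$ act on $\mathbb C^{n\times m}$ by left multiplication. A *recoupling* of $(A_1,A_2)$ is a pair $(A_1,\Theta A_2\Theta^{-1})$, where $\Theta$ multiplies the $i$th row on the right by a unitary matrix $\Theta_i$. The idea that scaling bounds become exact on taking several copies comes from the theory of structured singular values [6].

**Corollary 2.7** *Let $\mathcal D$ be the diagonal matrices and $0<r<1$. If (ii) of Theorem 2.6 holds, some $P,Q\in\mathcal D$ give spectral radius less than $r$ on all recouplings. Otherwise, every iteration (2) with $P,Q\in\mathcal D$ has spectral radius at least $r$ on some recoupling.*

*Proof.* The unitary operator $\Theta$ commutes with diagonal matrices, so it leaves the bound (10) unchanged. This proves the first claim.

Suppose that (ii) fails. By separation of convex cones, there are $Z_1,Z_2\succeq0$, not both zero, such that

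$$\operatorname{tr}\big((rM_1-M_2)\Gamma_1Z_1\Gamma_1^*\big)+\operatorname{tr}\big((rM_2-M_1)\Gamma_2Z_2\Gamma_2^*\big)\le0$$

for all positive definite $M_1,M_2\in\mathcal D_2$. Write $Z_1=xx^*$ and $Z_2=yy^*$, with $x,y\in\mathbb C^{n\times m}$. Let $\xi_i\in\mathbb C^{2\times m}$ consist of the $i$th rows of $x$ and $A_1x$, and let $\eta_i$ consist of those of $y$ and $-A_2y$. Then

$$r\,\xi_i\xi_i^*\preceq\eta_i\eta_i^*\preceq r^{-1}\xi_i\xi_i^*.$$

In particular $x\ne0$. Moreover, there are $2\times2$ matrices $a_i,b_i$ with $\xi_i\xi_i^*=a_ia_i^*+b_ib_i^*$ and $\eta_i\eta_i^*=ra_ia_i^*+r^{-1}b_ib_i^*$. Hence, for some unitary $U_i,U_i'$,

$$\xi_i=[a_i,\,b_i,\,0]U_i,\qquad\eta_i=[r^{1/2}a_i,\,r^{-1/2}b_i,\,0]U_i'.$$

Put $\Theta_i(z)=U_i'^*\operatorname{diag}(zI_2,I_{m-2})U_i$. At $z=1/r$ we have $\eta_i\Theta_i=r^{-1/2}\xi_i$, so $(A_1+\Theta A_2\Theta^{-1})x=0$. By (3), the matrix $T(z)=T_1\Theta(z)T_2\Theta(z)^{-1}$ has the eigenvalue $1$ at this point.

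Thus the matrix polynomial $wT(1/w)$ has spectral radius at least $r$ at $w=r$. The spectral radius of an analytic matrix function is subharmonic [17], so it is at least $r$ at some point of the circle $|w|=1$. There $\Theta$ is unitary. ∎

### 2.4 *The spectral radius*

We now return to the setting of [1], with $A_1=H$, $A_2=S$ and $D=I$. Define

$$\rho_*(A)=\inf\{\rho(T):\ \alpha,\beta>0,\ K\text{ diagonal},\ 0\preceq K\preceq H\}.$$

The HSS method shows that $\rho_*(A)<1$. Blondel and Tsitsiklis [9] proved the hardness of related stabilization problems for general matrices. Here the reduction must respect both the definiteness constraints and the special form of $T$.

**Theorem 2.8** *There is a constant $r_0<1$ for which the following problem is NP-hard. Given a real rational matrix $A$ of order $n$ with $H\succ0$, distinguish the case $\rho_*(A)\le r_0$ from the case $\rho_*(A)\ge1-2^{-n}$.*

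*Proof.* Satisfiability remains NP-complete when every clause has three literals and every literal occurs exactly twice [7]. Take such a formula. By using disjoint copies, we may assume that its size exceeds any fixed constant.

*Step 1: an assignment problem.* This step adapts the graph balancing reduction of [12]. Form a graph whose vertices are the literals and the clauses. Join complementary literals by an edge with $a_e=3$. Join each clause to its literals by edges with $a_e=2$. When each edge is assigned to one of its endpoints, the *load* of a vertex is the sum of $a_e^2$ over the edges assigned to it.

Suppose that the formula is satisfiable. Assign each edge with $a_e=3$ to its false literal. In each clause, assign one edge to a true literal and the other two to the clause. All loads are then at most $9$.

Conversely, suppose that all loads are less than $12$. Every clause must pass an edge to a literal, and that literal cannot also hold its edge with $a_e=3$. Declaring false the literals that hold these edges therefore satisfies the formula.

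*Step 2: the matrix.* Let $\epsilon\le1/100$ be a positive rational constant, fixed in Step 3. Put $\delta=2^{-n}$, where $n$ is the total number of indices introduced below. Entries that are not specified, directly or by symmetry, are zero.

Each edge $e=\{u,v\}$ has three indices $(e,u),(e,v),(e,0)$. On them, $H$ and $S$ have the diagonal blocks

$$\operatorname{diag}(1+2\epsilon,\,1+2\epsilon,\,1),\qquad S_0=\begin{bmatrix}0&1&1\\-1&0&1\\-1&-1&0\end{bmatrix}.$$

Each vertex $v$ and each edge $e$ also has one *auxiliary* index, with

$$H_{vv}=\frac{21}{2\epsilon},\qquad H_{v,(e,v)}=a_e\ \ (e\ni v),\qquad H_{ee}=1+\delta,\qquad H_{e,(e,0)}=1.$$

If necessary, add one auxiliary index with diagonal entry $1$ to make their number even. On the auxiliary indices, let $S$ be a direct sum of blocks $\delta^{-1}\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

This defines the *main block*. Let $A$ be its direct sum with the three *small blocks*

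$$t\begin{bmatrix}2&7\\-5&2\end{bmatrix},\qquad t\in\{\delta^3,\,1,\,\delta^{-4}\}.$$

The construction takes polynomial time.

On the main block, $H$ is a direct sum of arrow matrices of order at most four. Taking Schur complements shows that $H\succ0$. Write $g_{e,v}=1+2\epsilon-K_{(e,v),(e,v)}$. The same computation shows that every diagonal $K$ with $0\preceq K\preceq H$ satisfies

$$g_{e,v}>0,\qquad\sum_{e\ni v}\frac{a_e^2}{g_{e,v}}\le\frac{21}{2\epsilon},\qquad K_{(e,0),(e,0)}\le\delta.\tag{13}$$

Conversely, if a nonnegative diagonal $K$ is supported on the indices $(e,v)$ with $v\in e$ and satisfies (13), then $K\preceq H$.

*Step 3: one edge.* For $e=\{u,v\}$, put $f_w=1+2\epsilon-(1-\zeta)g_{e,w}$ for $w\in e$, and

$$F_e(\zeta)=S_0+\operatorname{diag}(f_u,f_v,\zeta),\qquad p_e(\zeta)=\det F_e(\zeta)=f_u+f_v+\zeta(1+f_uf_v).$$

The polynomial $p_e$ has degree at most three and uniformly bounded coefficients, and

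$$p_e(1)\ge4,\qquad p_e(-1)=-4(g_{e,u}-\epsilon)(g_{e,v}-\epsilon).\tag{14}$$

Consider the values $\{g_{e,u},g_{e,v}\}=\{0.9\epsilon,\frac12\}$. As $\epsilon\to0$, $p_e$ tends to $(1+\zeta)(3+\zeta)/2$. For small $\epsilon$ it therefore has exactly one zero in $|\zeta|\le2$. Since $p_e(-\frac32)<0<p_e(-1)$, this zero lies in $(-\frac32,-1)$. Fix such an $\epsilon$, and fix $r_0\in(\frac12,1)$ such that this polynomial has no zero in $|\zeta|\le1/r_0$.

*Step 4: decoupling.* On the main block, put $G=H-K$ and $B=K+S$. Then $I-\zeta T=\alpha(\alpha I+G)^{-1}F(\zeta)(\beta I+B)^{-1}$, where

$$F(\zeta)=B+\zeta G+(1-\zeta)\beta I+\frac\beta\alpha(G+\zeta B)+\frac{1-\zeta}{\alpha}GB.$$

Suppose that

$$\beta\le\delta,\qquad\alpha\ge\delta^{-2}.\tag{15}$$

The following estimates hold in the spectral norm, for $|\zeta|\le2$, with absolute constants. We have $G=O(1)$ and $B=O(\delta^{-1})$, so $F=B+\zeta G+O(\delta)$. The auxiliary diagonal block of $F$ has inverse $O(\delta)$, and its couplings to the other indices are $O(1)$. By (13), the Schur complement of this block is an analytic function of the form

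$$\bigoplus_eF_e(\zeta)+O(\delta).\tag{16}$$

Thus $I-\zeta T$ is singular exactly when (16) is.

*Step 5: satisfiable formulas.* Take an assignment with loads at most $9$. Put $g_{e,v}=0.9\epsilon$ if $e$ is assigned to $v$, and $g_{e,v}=\frac12$ otherwise. Set all other entries of $K$ to zero. The sums in (13) are at most $10/\epsilon+34\le21/(2\epsilon)$, so $0\preceq K\preceq H$.

By Step 3, the matrices $F_e(\zeta)^{-1}$ are uniformly bounded on $|\zeta|\le1/r_0$. For large $n$, (16) is therefore nonsingular there. So $\rho(T)\le r_0$ on the main block whenever (15) holds. On the small blocks, $T\to-HS^{-1}$ as $\alpha\to\infty$ and $\beta\to0$, and this limit has spectral radius $\sqrt3/6$. Hence $\rho_*(A)\le r_0$.

*Step 6: unsatisfiable formulas.* Suppose, for a contradiction, that some $K,\alpha,\beta$ give $\rho(T)\le1-\delta$.

We first prove (15). Restrict all matrices to a small block. By (3),

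$$\operatorname{tr}(I-T)^{-1}=\frac1{\alpha+\beta}\Big(\frac{4\alpha\beta}{39t}+(2-\phi)\alpha+\phi\beta+\psi t\Big),\tag{17}$$

where

$$\phi=\operatorname{tr}(A^{-1}G),\qquad\psi t=\operatorname{tr}(BA^{-1}G)=\frac{\det B\,\operatorname{tr}G+\det G\,\operatorname{tr}B}{39t^2}.$$

From $0\preceq G\preceq H$ we get $0\le\phi\le2/13$. Also,

$$36t^2\le\det B\le40t^2,\qquad 0\le\det G\le3t^2,\qquad 2t\le\operatorname{tr}G=4t-\operatorname{tr}B\le4t,$$

so $1\le\psi\le5$.

Each eigenvalue of $(I-T)^{-1}$ has real part greater than $\frac12$ and modulus at most $1/\delta$. Hence (17) lies in $(1,2/\delta]$. The block with $t=\delta^{-4}$ gives $\alpha+\beta\ge\delta^{-3}/2$. The block with $t=\delta^3$ gives $\min(\alpha,\beta)\le39\delta^2$. If this minimum were $\alpha$, then (17) with $t=1$ would be at most $2/13+O(\delta^2)<1$. So the minimum is $\beta$, and (15) holds.

Next, suppose that every edge had an endpoint $v$ with $g_{e,v}<1.1\epsilon$. Assigning the edges to these endpoints would, by (13), give loads less than $11.55$. This contradicts Step 1. So some edge has both values at least $1.1\epsilon$, and (14) gives $p_e(-1)\le-\epsilon^2/25$. Since $p_e(1)\ge4$ and $p_e'$ is bounded on $[-1,1]$, this $p_e$ has a zero in $[-1+c,1-c]$, where $c>0$ is an absolute constant.

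The polynomials $p_e$ have at most $n$ zeros in total. Choose a circle about the origin, with radius in $(1-c,1)$, at distance at least $d=c/(2n+2)$ from all of them. On this circle, for every edge,

$$|p_e(\zeta)|=p_e(1)\prod_j\frac{|\zeta-\zeta_j|}{|1-\zeta_j|}\ge4\Big(\frac d{d+2}\Big)^3,$$

where the $\zeta_j$ are the zeros of $p_e$. Hence $\|F_e(\zeta)^{-1}\|=O(n^3)$ on the circle.

Since $n^3\delta\to0$, the matrix (16) stays nonsingular on the circle when its error term is multiplied by any number in $[0,1]$. By the argument principle, its determinant has a zero inside the circle. Thus $\rho(T)>1$, a contradiction. ∎

*Remark 3* Unless P = NP, the quantity $1/(1-\rho_*(A))$ cannot be approximated in polynomial time within any factor polynomial in $n$. The proof uses unequal shifts, and it gives no hardness result for the one-parameter GHSS method.

## 3. Illustrative examples

We apply Theorem 2.3 to the two problems considered in [1]. The results in this section are analytical.

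### 3.1 *Image restoration problem*

Let $Z$ be the blurring matrix and $0<\mu<1$ the regularization parameter. The augmented Tikhonov system has

$$H=\begin{bmatrix}I&0\\0&\mu^2I\end{bmatrix},\qquad S=\begin{bmatrix}0&Z\\-Z^T&0\end{bmatrix}.$$

Assume that $Z$ has a singular value at most $\mu$. Then $\|A^{-1}\|\ge\|(Z^TZ+\mu^2I)^{-1}\|\ge1/(2\mu^2)$.

If $Q=\operatorname{diag}(q_1I,q_2I)$, the second half-step reduces to a solve with $Z^TZ+\lambda^2I$, where $\lambda^2=q_1q_2$. We compare methods that have the same $\lambda\ge\mu$, and hence the same inner problem.

Take GHSS with $\alpha\le1$ and any admissible $K=\operatorname{diag}(k_1I,k_2I)$. Both splittings used in [1] are of this type. Then $\lambda^2\le2(\alpha+\mu^2)$. By (5), $\pi(\alpha I+K)\ge\alpha\|A^{-1}\|$, so (7) gives

$$N\ge\frac18\Big(\frac\lambda\mu\Big)^2-3.$$

For PHSS with $D=(\lambda/\mu)H$, the factor $\hat T_2$ is unitary and $\hat T_1=\frac{\lambda-\mu}{\lambda+\mu}I$. Hence

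$$N(D)\le\frac12\Big(\frac\lambda\mu+1\Big).$$

For the same inner problem, scaling thus improves quadratically on all of these GHSS methods.

### 3.2 *Convection-diffusion problem*

Discretize $-\Delta u+q(u_x+u_y+u_z)+pu=f$ on the unit cube by centered differences, with Dirichlet conditions, and multiply the equations by $h^2$. Fix $q>0$ and $p\ge0$, and let $h\to0$.

Then $\lambda_{\min}(H)\asymp h^2$ and $\|S\|\asymp h$. A centered difference is the mean of two one-sided differences, so $\|Sx\|^2\le3q^2h^2x^*Hx$. Therefore $\hat S=H^{-1/2}SH^{-1/2}$ is bounded. From $A^{-1}=H^{-1/2}(I+\hat S)^{-1}H^{-1/2}$ we obtain

$$\|A^{-1}\|\asymp h^{-2},\qquad\|SA^{-1}\|+\|A^{-1}H\|=O(1),\qquad\|SA^{-1}H\|=\|S-SA^{-1}S\|\asymp h.$$

These are the norms of the four blocks of $\Pi$, and so

$$\pi(\gamma I)\asymp\gamma h^{-2}+h/\gamma.$$

The best scalar HSS shift for the criterion $N$ is therefore of order $h^{3/2}$, and it gives $N\asymp h^{-1/2}$. Separating diffusion from reaction, as in [1], makes $K$ a scalar matrix. By Theorem 2.3, no scalar $K$ and no pair $(\alpha,\beta)$ with $\theta\le1$ improves this order.

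This example also shows that the dependence on $\theta$ in (7) cannot be removed. With $K=0$, $\alpha\to0$ and $\beta\to\infty$, we have $N\to\|A^{-1}H\|=O(1)$.

## 4. Conclusion

The difficulty of choosing the TGHSS splitting depends on the criterion. When $\theta\le1$, the norm of the inverse preconditioned matrix obeys a general comparison theorem, and for parameters in $\mathcal D$ one PHSS scaling comes within an additive constant of every splitting. Below one, the weighted convergence bound has an exact convex formulation over shift matrices in $\mathcal D$. The optimal spectral radius over diagonal splittings and all positive shifts is NP-hard to approximate.

The LMIs have order at most $2n$, and those in (9) are dense and involve $A^{-1}$. They identify optimal or nearly optimal choices, but we do not claim that solving them is economical for a single large system. The quantity $N$ also does not account for eigenvalue clustering, which can make GMRES faster than the singular values suggest.

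## References

[1] N. Aghazadeh, D. Khojasteh Salkuyeh, and M. Bastani, *Two-parameter generalized Hermitian and skew-Hermitian splitting iteration method*, Int. J. Comput. Math. 93 (2016).

[2] Z.-Z. Bai, G.H. Golub, and C.-K. Li, *Optimal parameter in Hermitian and skew-Hermitian splitting method for certain two-by-two block matrices*, SIAM J. Sci. Comput. 28 (2006), pp. 583–603.

[3] Z.-Z. Bai, G.H. Golub, and M.K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl. 24 (2003), pp. 603–626.

[4] Z.-Z. Bai, G.H. Golub, and J.-Y. Pan, *Preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive semidefinite linear systems*, Numer. Math. 98 (2004), pp. 1–32.

[5] M. Benzi, *A generalization of the Hermitian and skew-Hermitian splitting iteration*, SIAM J. Matrix Anal. Appl. 31 (2009), pp. 360–374.

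[6] H. Bercovici, C. Foias, and A. Tannenbaum, *Structured interpolation theory*, Oper. Theory Adv. Appl. 47 (1990), pp. 195–220.

[7] P. Berman, M. Karpinski, and A.D. Scott, *Approximation hardness of short symmetric instances of MAX-3SAT*, Electronic Colloquium on Computational Complexity, Report TR03-049, 2003.

[8] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, Princeton, 2007.

[9] V. Blondel and J.N. Tsitsiklis, *NP-hardness of some linear control design problems*, SIAM J. Control Optim. 35 (1997), pp. 2118–2127.

[10] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, Philadelphia, 1994.

[11] L. Briceño-Arias and F. Roldán, *Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting*, arXiv:2601.12190, 2026.

[12] T. Ebenlendr, M. Krčál, and J. Sgall, *Graph balancing: a special case of scheduling unrelated parallel machines*, Algorithmica 68 (2014), pp. 62–80.

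[13] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas–Rachford splitting and ADMM*, IEEE Trans. Automat. Control 62 (2017), pp. 532–544.

[14] Y.-M. Huang, *A practical formula for computing optimal parameters in the HSS iteration methods*, J. Comput. Appl. Math. 255 (2014), pp. 142–149.

[15] T. Iwasaki and S. Hara, *Well-posedness of feedback systems: insights into exact robustness analysis and approximate computations*, IEEE Trans. Automat. Control 43 (1998), pp. 619–630.

[16] E.K. Ryu, A.B. Taylor, C. Bergeling, and P. Giselsson, *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM J. Optim. 30 (2020), pp. 2251–2271.

[17] E. Vesentini, *On the subharmonicity of the spectral radius*, Boll. Un. Mat. Ital. (4) 1 (1968), pp. 427–429.

[18] J.-F. Yin and Q.-Y. Dou, *Generalized preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive-definite linear systems*, J. Comput. Math. 30 (2012), pp. 404–417.
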